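\documentclass[draftcls,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vx}{\mb{x}}
\newcommand{\vz}{\mb{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\herm}{\mathrm{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mucl}{\mu_{\mathrm{cl}}}

\begin{document}

\title{An Uncertainty Relation That Is Complete\\ up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals that synthesize the same vector in two incoherent dictionaries cannot both be concentrated. Studer quantified this fact using the $\delta$-density, the ratio of the $\ell_1$-norm to the $\ell_\infty$-norm. We determine how far his uncertainty relation can be improved. We give a condition on the magnitudes of the two signals that is necessary and, if both dictionary coherences are at most $1/8$ and the dimension may be chosen, also sufficient. Both statements hold up to constant factors in the coherences. For orthonormal bases of any prescribed dimension $M$, we find the smallest mutual coherence compatible with two given unit-norm signals, up to a factor of $2+\varepsilon$ and an additive term $O_\varepsilon(M^{-1/2})$. For such bases, we conclude that (i) every lower bound on a product of two density measures underestimates the mutual coherence of some pair of signals by a factor of order at least $\sqrt{M}/\log M$, and (ii) the Landau--Pollak and Hausdorff--Young relations, used together, lose a factor of $\Theta(M^{1/4})$ in the worst case.
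\end{abstract}

\section{Introduction}

We study which non-zero signals $\vx\in\CC^{N_a}$ and $\vz\in\CC^{N_b}$ can satisfy $\mb A\vx=\mb B\vz$ for two dictionaries, i.e., two matrices with unit-norm columns. All that is known about the dictionaries are upper bounds
\begin{align}\label{eq:coh}
\max_{i\neq k}|\mb a_i^\herm\mb a_k|\le\mu_a,\qquad
\max_{j\neq l}|\mb b_j^\herm\mb b_l|\le\mu_b,\qquad
\max_{i,j}|\mb a_i^\herm\mb b_j|\le\mu_m
\end{align}
on their coherences and their mutual coherence.

\begin{defi}[Realizable Pair]
The pair $(\vx,\vz)$ is $(\mu_a,\mu_b,\mu_m)$-realizable if, for some $M$, there are dictionaries $\mb A\in\CC^{M\times N_a}$ and $\mb B\in\CC^{M\times N_b}$ that satisfy \eqref{eq:coh} and $\mb A\vx=\mb B\vz$.
\end{defi}

A coherence-based uncertainty relation is a necessary condition for realizability. Studer~\cite{studer} proved the relation
\begin{align}\label{eq:studer}
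[1-\mu_a(\delta(\vx)-1)]^+\,[1-\mu_b(\delta(\vz)-1)]^+\le\mu_m^2\,\delta(\vx)\delta(\vz),
\end{align}
where $\delta(\vx)=\norm{\vx}_1/\norm{\vx}_\infty$ is the $\delta$-density. This strengthens the sparsity-based relations of \cite{ds,eb,kdb} by using the magnitudes of the entries. Studer also suggested investigating further density measures. We ask how much more the magnitudes can reveal, and whether a better density measure could reveal it.

\subsection{Contributions and Outline}

Section~\ref{sec:cut} introduces the \emph{cut condition}, a family of inequalities of which two members multiply to give \eqref{eq:studer}. In Section~\ref{sec:general}, we show that every realizable pair satisfies this condition with the coherences doubled. Our main result is the converse: if $\mu_a,\mu_b\le1/8$, every pair that satisfies the cut condition is $(3\mu_a,3\mu_b,7\mu_m)$-realizable. In this range, no uncertainty relation that uses only the signals and the three coherences can improve on ours by more than constant factors in the coherences.

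Section~\ref{sec:onb} treats orthonormal bases (ONBs) of a prescribed dimension $M$. For unit-norm signals, the smallest possible mutual coherence lies between $\max\{\nu/2,M^{-1/2}\}$ and $(1+\varepsilon)\nu+O_\varepsilon(M^{-1/2})$, where $\nu=\nu(\vx,\vz)$ is explicit. We use this to show that no choice of density measures gives a product relation that is tight up to constants, and to find the worst-case loss of the classical relations. Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\subsection{Notation}

Vectors and matrices are set in boldface, $(\cdot)^\herm$ is the adjoint, and $[t]^+=\max\{t,0\}$. The vector $\vx_\cS$ consists of the entries of $\vx$ indexed by $\cS$, and $\cS^c$ is the complement of $\cS$. For a matrix, $\norm{\cdot}_2$ is the spectral norm, $\norm{\cdot}_{\max}$ is the largest magnitude of an entry, and $\norm{\cdot}_{1\to1}$ is the largest $\ell_1$-norm of a column. A contraction is a matrix with spectral norm at most one. Logarithms are natural.

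\section{Properties of the Cut Condition}\label{sec:cut}

The energy $\norm{\mb A\vx}_2^2$ is the sum of the shares $\operatorname{Re}(\bar x_i\mb a_i^\herm\mb A\vx)$ of the columns. If $\mb A$ has coherence at most $\mu$, then the $i$th share lies between the two numbers
\begin{align}
e_i^\pm(\vx,\mu)=|x_i|^2\pm\mu|x_i|\big(\norm{\vx}_1-|x_i|\big).
\end{align}

\begin{defi}[Cut Condition]
The pair $(\vx,\vz)$ satisfies $\mathrm{Cut}(\mu_a,\mu_b,\mu_m)$ if, for all $\cS\subseteq\{1,\dots,N_a\}$ and $\cT\subseteq\{1,\dots,N_b\}$,
\begin{align}
\sum_{i\in\cS}e_i^-(\vx,\mu_a)&\le\sum_{j\notin\cT}e_j^+(\vz,\mu_b)+\mu_m\norm{\vx_\cS}_1\norm{\vz_\cT}_1,\label{eq:cut1}\\
\sum_{j\in\cT}e_j^-(\vz,\mu_b)&\le\sum_{i\notin\cS}e_i^+(\vx,\mu_a)+\mu_m\norm{\vx_\cS}_1\norm{\vz_\cT}_1.\label{eq:cut2}
\end{align}
\end{defi}

If $\cS$ indexes one largest entry of $\vx$ and $\cT$ indexes all of $\vz$, then \eqref{eq:cut1} reads
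\[
\big(1-\mu_a(\delta(\vx)-1)\big)\norm{\vx}_\infty\le\mu_m\norm{\vz}_1.
\]
Multiplying this by its counterpart from \eqref{eq:cut2}, after taking positive parts, gives \eqref{eq:studer}. The $\delta$-density relation thus inspects two extreme cuts.

The full condition is still easy to check. The next two lemmas are proved in Appendix~\ref{app:basic}.

\begin{lem}[Sorted Cuts Suffice]\label{lem:sorted}
Let $\mu_a,\mu_b\le1$. The cut condition holds as soon as \eqref{eq:cut1} and \eqref{eq:cut2} hold for the $(N_a+1)(N_b+1)$ pairs in which $\cS$ indexes the $k$ largest entries of $\vx$ and $\cT$ the $l$ largest entries of $\vz$ (in magnitude, with ties ordered arbitrarily).
\end{lem}

\begin{lem}[Energy Transport]\label{lem:transport}
The pair $(\vx,\vz)$ satisfies $\mathrm{Cut}(\mu_a,\mu_b,\mu_m)$ if and only if there are numbers $0\le\pi_{ij}\le\mu_m|x_i||z_j|$ such that, for all $i$ and $j$,
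\begin{align}\label{eq:transport}
e_i^-(\vx,\mu_a)\le\sum_{l}\pi_{il}\le e_i^+(\vx,\mu_a),\qquad
e_j^-(\vz,\mu_b)\le\sum_{k}\pi_{kj}\le e_j^+(\vz,\mu_b).
\end{align}
\end{lem}

In other words, the energy of $\vx$ must be transportable to $\vz$ through links of capacity $\mu_m|x_i||z_j|$. The coherences $\mu_a$ and $\mu_b$ determine how far the supplies and demands may deviate from $|x_i|^2$ and $|z_j|^2$.

\section{Uncertainty Relation and Converse}\label{sec:general}

\subsection{Uncertainty Relation}

The following result has a short proof, given in Appendix~\ref{app:necessary}.

\begin{thm}[Uncertainty Relation]\label{thm:necessary}
Every $(\mu_a,\mu_b,\mu_m)$-realizable pair satisfies $\mathrm{Cut}(2\mu_a,2\mu_b,2\mu_m)$.
\end{thm}

\subsection{Converse}

We next turn any transport plan into a pair of dictionaries; the proof is in Appendix~\ref{app:converse}.

\begin{thm}[Converse]\label{thm:converse}
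Let $0\le\mu_a,\mu_b\le1/8$ and $\mu_m\ge0$. Every pair that satisfies $\mathrm{Cut}(\mu_a,\mu_b,\mu_m)$ is $(3\mu_a,3\mu_b,7\mu_m)$-realizable in a dimension $M\le N_a+N_b$. If $\mu_a=\mu_b=0$, then the pair is $(0,0,\mu_m)$-realizable.
\end{thm}

The signals are realized exactly, and the three coherences may have entirely different orders of magnitude. To see what this means for other relations, let $\mu_a,\mu_b\le1/8$ and suppose that some argument shows that $(\vx,\vz)$ is not $(3\mu_a,3\mu_b,7\mu_m)$-realizable. Then $\mathrm{Cut}(\mu_a,\mu_b,\mu_m)$ fails, so Theorem~\ref{thm:necessary} excludes the pair at $(\mu_a/2,\mu_b/2,\mu_m/2)$. Theorem~\ref{thm:necessary} is therefore complete up to the factors $6$, $6$, and $14$.

When all coherences are positive, the dictionaries can also be made highly overcomplete. The proof is in Appendix~\ref{app:lowdim}.

\begin{cor}[Overcomplete Dictionaries]\label{cor:lowdim}
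Let $0<\mu_a,\mu_b,\mu_m\le1/14$, and let $\mu_0$ be the smallest of the three. Every pair that satisfies $\mathrm{Cut}(\mu_a,\mu_b,\mu_m)$ is $(4\mu_a,4\mu_b,8\mu_m)$-realizable in a dimension $M=O(\mu_0^{-2}\log(N_a+N_b))$.
\end{cor}

\section{Pairs of Orthonormal Bases}\label{sec:onb}

If $\mu_a=\mu_b=0$, then $\mb A\vx=\mb B\vz$ forces $\norm{\vx}_2=\norm{\vz}_2$. Throughout this section, both signals have unit $\ell_2$-norm. The condition $\mathrm{Cut}(0,0,\mu_m)$ then becomes $\mu_m\ge\nu(\vx,\vz)$, where
\begin{align}\label{eq:nu}
\nu(\vx,\vz)=\max_{\cS,\cT}\frac{\norm{\vx_\cS}_2^2+\norm{\vz_\cT}_2^2-1}{\norm{\vx_\cS}_1\norm{\vz_\cT}_1}
\end{align}
and the maximum is over all sets for which the denominator is non-zero.

\subsection{Arbitrary Dimension}

Let $\mu_\infty(\vx,\vz)$ be the smallest $\mu_m$ for which the pair is $(0,0,\mu_m)$-realizable. Equivalently,
\begin{align}\label{eq:sdp}
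\mu_\infty(\vx,\vz)=\min\{\norm{\mb C}_{\max}:\ \norm{\mb C}_2\le1,\ \mb C\vx=\vz\}.
\end{align}
Appendix~\ref{app:factor2} verifies \eqref{eq:sdp} and proves the following result.

\begin{cor}[Orthonormal Systems]\label{cor:factor2}
We have $\nu(\vx,\vz)/2\le\mu_\infty(\vx,\vz)\le\nu(\vx,\vz)$. Neither constant can be improved.
\end{cor}

\subsection{Prescribed Dimension}

The systems in Corollary~\ref{cor:factor2} need not span their ambient space. For $\vx,\vz\in\CC^M$, let $\mu_M(\vx,\vz)$ be the smallest mutual coherence of two ONBs of $\CC^M$ with $\mb A\vx=\mb B\vz$. Setting $\mb U=\mb B^\herm\mb A$ shows that
\begin{align}
\mu_M(\vx,\vz)=\min\{\norm{\mb U}_{\max}:\ \mb U\in\CC^{M\times M}\text{ unitary},\ \mb U\vx=\vz\}.
\end{align}
Every unitary matrix has an entry of magnitude at least $M^{-1/2}$. The next result, proved in Appendix~\ref{app:fixed}, shows that this is essentially the only additional obstruction.

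\begin{thm}[Prescribed Dimension]\label{thm:fixed}
For every $0<\varepsilon\le1$, there is a constant $K_\varepsilon$ such that, for all $M$ and all unit-norm $\vx,\vz\in\CC^M$,
\begin{align}\label{eq:fixed}
\mu_M(\vx,\vz)\le(1+\varepsilon)\,\mu_\infty(\vx,\vz)+K_\varepsilon M^{-1/2}.
\end{align}
Consequently,
\begin{align}\label{eq:fixed2}
\max\big\{\tfrac12\nu(\vx,\vz),\,M^{-1/2}\big\}\le\mu_M(\vx,\vz)\le(1+\varepsilon)\,\nu(\vx,\vz)+K_\varepsilon M^{-1/2}.
\end{align}
\end{thm}

There is no logarithmic factor in \eqref{eq:fixed2}. In particular, a pair can be realized by ONBs that are maximally incoherent up to a constant factor if and only if $\nu(\vx,\vz)=O(M^{-1/2})$.

\subsection{Limits of Density Measures}

For ONBs, \eqref{eq:studer} reduces to $\delta(\vx)\delta(\vz)\ge1/\mu_m^2$. To see how much this can miss, let $M\ge2$, let $\mb e\in\RR^M$ be the first standard unit vector, and let $\mb f=(0,1,\dots,1)^\herm/\sqrt{M-1}$. Define the unit-norm signals
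\begin{align}\label{eq:spike}
\mb s(a)=\sqrt a\,\mb e+\sqrt{1-a}\,\mb f,\qquad 0\le a\le1.
\end{align}
For $\vx=\vz=\mb s(3/4)$, both densities equal $1+\sqrt{(M-1)/3}$, so \eqref{eq:studer} allows a mutual coherence of order $M^{-1/2}$. However, $\cS=\cT=\{1\}$ in \eqref{eq:nu} gives $\mu_M(\vx,\vz)\ge1/3$.

One might hope to repair this by changing the density measure. The next result shows that no change removes more than a logarithmic factor from this worst-case loss. The proof is in Appendix~\ref{app:product}.

\begin{thm}[No Density Measure Suffices]\label{thm:product}
There is an absolute constant $K$ with the following property. Let $M\ge2$, and let $\phi$ and $\psi$ be any positive functions on the unit sphere of $\CC^M$ such that $\phi(\vx)\psi(\vz)\ge1/\mu_m^2$ whenever $\mb A\vx=\mb B\vz$ for two ONBs of $\CC^M$ with mutual coherence $\mu_m$. Then there are unit-norm signals $\vx,\vz$ with
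\begin{align}
\big(\phi(\vx)\psi(\vz)\big)^{-1/2}\le\frac{K}{\sqrt M}
\qquad\text{and}\qquad
\mu_M(\vx,\vz)\ge\frac{1}{2\lceil\log M\rceil}.
\end{align}
\end{thm}

The theorem covers the sparsity, the $\delta$-density, other norm ratios, and exponentials of entropies.

\subsection{Comparison with Classical Relations}

Stronger bounds result from using many relations at once. The Landau--Pollak inequality~\cite{lp}, combined with the Frobenius-norm bound on a submatrix of $\mb U$, gives
\begin{align}\label{eq:lp}
\norm{\vx_\cS}_2\norm{\vz_\cT}_2-\norm{\vx_{\cS^c}}_2\norm{\vz_{\cT^c}}_2\le\mu_m\sqrt{|\cS||\cT|}
\end{align}
for all non-empty $\cS$ and $\cT$. This implies the relation of Donoho and Stark for signals that are concentrated in $\ell_2$-norm~\cite{ds,rb}. The Riesz--Thorin theorem gives the Hausdorff--Young inequalities
\begin{align}\label{eq:hy}
\norm{\vz}_{p'}\le\mu_m^{2/p-1}\norm{\vx}_p,\qquad
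\norm{\vx}_{p'}\le\mu_m^{2/p-1}\norm{\vz}_p
\end{align}
for $1\le p\le2$ and $1/p+1/p'=1$. These imply \eqref{eq:studer} for ONBs, as well as the entropic relations of Maassen and Uffink~\cite{mu,rt}.

Let $\mucl(\vx,\vz)$ be the smallest $\mu_m\ge M^{-1/2}$ that satisfies all instances of \eqref{eq:lp} and \eqref{eq:hy}. The following result is proved in Appendix~\ref{app:classical}.

\begin{thm}[Loss of the Classical Relations]\label{thm:classical}
There is an absolute constant $K$ such that, for all $M\ge16$,
\begin{align}
\frac{M^{1/4}}{192}\le\sup_{\vx,\vz}\frac{\mu_M(\vx,\vz)}{\mucl(\vx,\vz)}\le KM^{1/4},
\end{align}
where the supremum is over unit-norm signals in $\CC^M$.
\end{thm}

By \eqref{eq:fixed2}, the corresponding ratio for the bound $\max\{\nu/2,M^{-1/2}\}$ is at most an absolute constant.

\subsection{Related Results}

Uncertainty relations for two general dictionaries were developed by Kuppinger, Durisi, and B\"olcskei~\cite{kdb}, and versions for approximately concentrated signals appear in~\cite{rb}. The ONB case of \eqref{eq:studer} is also an instance of the primary uncertainty principle of Wigderson and Wigderson~\cite{ww}. These works provide necessary conditions and examples on which the conditions are tight. We are not aware of an earlier converse that applies to every pair of signals, either for dictionaries with prescribed coherences or for ONBs.

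The closest results come from interpolation theory. For ONBs, Theorem~\ref{thm:necessary} is an elementary relative of the Jodeit--Torchinsky inequality~\cite{jt} for operators that are bounded from $\ell_1$ to $\ell_\infty$ and from $\ell_2$ to $\ell_2$. Converses in that theory, such as those of Cwikel~\cite{cwikel} and Dmitriev~\cite{dmitriev}, construct an operator that maps one given vector to another, but they allow a constant loss in both operator norms. Here, a loss in the spectral norm changes the answer. The matrix $\sqrt3\,\mb e\mb f^\herm+\mb f\mb e^\herm/\sqrt3$ fixes $\mb s(3/4)$, has spectral norm $\sqrt3$, and has entries of order $M^{-1/2}$. In contrast, every unitary matrix that fixes $\mb s(3/4)$ has an entry of magnitude at least $1/3$.

Our proofs use Hoffman's circulation theorem~\cite{schrijver}, Brouwer's fixed-point theorem, the Johnson--Lindenstrauss lemma~\cite{jl}, the unitary dilation of Halmos~\cite{halmos}, and the standard device of flattening vectors with a randomly signed Fourier matrix. Other measures of coherence, such as those in~\cite{rt}, use more information about the dictionaries than \eqref{eq:coh} and are not subject to our converses.

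\section{Conclusions}\label{sec:concl}

For dictionary coherences up to $1/8$, one transport problem decides, up to constant factors in the coherences, whether two signals can synthesize the same vector. For ONBs, the same description holds in every prescribed dimension, with the additional constraint $\mu_m\ge M^{-1/2}$. The relation \eqref{eq:studer} can thus be improved substantially, but a tight relation must compare the two magnitude profiles directly and cannot be a product of two densities.

Two questions remain. First, we have not optimized the constants in Theorems~\ref{thm:converse} and~\ref{thm:fixed}. Second, Corollary~\ref{cor:lowdim} gives a sufficient dimension for general dictionaries, but we do not know the smallest dimension for each pair.

\appendices

\section{Basic Properties}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:sorted}}

Consider the RHS of \eqref{eq:cut1} minus its LHS. For fixed $\cS$, this difference is minimized by
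\[
\cT=\{j:(1-\mu_b)|z_j|+\mu_b\norm{\vz}_1>\mu_m\norm{\vx_\cS}_1\}.
\]
For fixed $\cT$, it is minimized by
\[
\cS=\{i:(1+\mu_a)|x_i|-\mu_a\norm{\vx}_1>\mu_m\norm{\vz_\cT}_1\}.
\]
Both sets index largest entries. Making these two replacements in turn shows that the minimum is attained at a sorted cut. The same argument applies to \eqref{eq:cut2}.

\subsection{Proof of Lemma~\ref{lem:transport}}

Hoffman's theorem \cite[Thm.~11.2]{schrijver} concerns a finite directed graph in which each arc has a real lower bound and an upper bound that is at least as large. It states that a circulation within these bounds exists if and only if, for every vertex set $\mathcal W$, the lower bounds of the arcs entering $\mathcal W$ sum to at most the upper bounds of the arcs leaving $\mathcal W$.

Take one vertex for each index $i$ of $\vx$, one for each index $j$ of $\vz$, and one further vertex $o$. Use arcs $o\to i$ with bounds $e_i^\mp(\vx,\mu_a)$, arcs $i\to j$ with bounds $0$ and $\mu_m|x_i||z_j|$, and arcs $j\to o$ with bounds $e_j^\mp(\vz,\mu_b)$. The circulations are exactly the solutions of \eqref{eq:transport}. Hoffman's condition is \eqref{eq:cut1} for $\mathcal W=\cS\cup\cT^c$, and it is \eqref{eq:cut2} for $\mathcal W=\{o\}\cup\cS\cup\cT^c$. Every vertex set has one of these two forms.

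\section{Proofs of the Uncertainty Relation and Its Converse}

\subsection{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

Split $\mb A\vx=\mb p+\mb p'$, where $\mb p=\sum_{i\in\cS}x_i\mb a_i$, and split $\mb B\vz=\mb q+\mb q'$, where $\mb q=\sum_{j\in\cT}z_j\mb b_j$. Since $\mb p+\mb p'=\mb q+\mb q'$, we have
\[
\norm{\mb p}_2^2+\operatorname{Re}(\mb p^\herm\mb p')
=\operatorname{Re}(\mb p^\herm\mb q)+\operatorname{Re}(\mb p^\herm\mb q')
\le\mu_m\norm{\vx_\cS}_1\norm{\vz_\cT}_1+\tfrac12\norm{\mb p}_2^2+\tfrac12\norm{\mb q'}_2^2.
\]
Hence
\[
\norm{\mb p}_2^2+2\operatorname{Re}(\mb p^\herm\mb p')\le\norm{\mb q'}_2^2+2\mu_m\norm{\vx_\cS}_1\norm{\vz_\cT}_1.
\]
Expanding the inner products shows that the LHS is at least
\[
\norm{\vx_\cS}_2^2-\mu_a\sum_{i\in\cS}|x_i|\big(\norm{\vx_\cS}_1-|x_i|\big)-2\mu_a\norm{\vx_\cS}_1\norm{\vx_{\cS^c}}_1
\ge\sum_{i\in\cS}e_i^-(\vx,2\mu_a),
\]
and that $\norm{\mb q'}_2^2\le\sum_{j\notin\cT}e_j^+(\vz,\mu_b)$. This proves \eqref{eq:cut1} with doubled coherences, and \eqref{eq:cut2} follows by symmetry.

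\subsection{From Energy Shares to a Dictionary}

The next lemma replaces orthogonal vectors of approximately the right lengths by nearly orthogonal vectors of exactly the right lengths, without changing their sum.

\begin{lem}[Length Correction]\label{lem:correct}
Let $0\le\mu\le1/8$, and let $\vx\in\RR^N$ have positive entries. Let $\mb g_1,\dots,\mb g_N$ be mutually orthogonal real vectors with $e_k^-(\vx,\mu)\le\norm{\mb g_k}_2^2\le e_k^+(\vx,\mu)$. Let $\mb n_1,\dots,\mb n_N$ be real orthonormal vectors that are orthogonal to all $\mb g_k$. Then there are real unit vectors $\mb a_i$ with coherence at most $3\mu$ and $\sum_ix_i\mb a_i=\sum_k\mb g_k$. Moreover, there are numbers $R_{ik}$ such that, for every $i$,
\begin{align}\label{eq:R}
x_i\mb a_i-\sum_kR_{ik}\mb g_k\in\operatorname{span}\{\mb n_1,\dots,\mb n_N\},\qquad
\sum_k|R_{ik}|x_k\le\tfrac52x_i.
\end{align}
\end{lem}

\begin{proof}
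If $N=1$, take $\mb a_1=\mb g_1/x_1$. Let $N\ge2$, and scale $\vx$ and the $\mb g_k$ so that $\norm{\vx}_1=1$. Put $L_k=1-x_k$ and $p_k=\norm{\mb g_k}_2^2$, so that $|p_k-x_k^2|\le\mu x_kL_k$.

For a vector $\mb t$ in the box $\prod_k[0,2\mu x_k]$, define
\[
s_k=x_k\Big(1-\sum_{l\neq k}t_l\Big)^{1/2},\qquad\Delta_k=p_k-s_k^2.
\]
Since $0\le\sum_{l\neq k}t_l\le2\mu L_k$, we have
\begin{align}\label{eq:Delta}
-\mu x_kL_k\le\Delta_k\le\mu x_kL_k(1+2x_k).
\end{align}
We construct vectors $\mb w_k\in\lambda_k\mb g_k+\RR\mb n_k$ that satisfy
\begin{align}\label{eq:w}
\norm{\mb g_k-\mb w_k}_2=s_k,\qquad\norm{\mb w_k}_2^2\le2\mu x_kL_k^2,\qquad|\lambda_k|\le\tfrac43L_k.
\end{align}

\emph{Case $x_k\le1/4$.} If $\Delta_k\le0$, set $\lambda_k=0$ and $\mb w_k=\sqrt{-\Delta_k}\,\mb n_k$. Otherwise, set $\lambda_k=\Delta_k/p_k$ and $\mb w_k=\lambda_k\mb g_k+\sqrt{\lambda_k(1-\lambda_k)p_k}\,\mb n_k$. In both cases, $0\le\lambda_k\le1$, $\norm{\mb g_k-\mb w_k}_2=s_k$, and $\norm{\mb w_k}_2^2=|\Delta_k|$. Now \eqref{eq:w} follows from \eqref{eq:Delta}, $1+2x_k\le2L_k$, and $L_k\ge3/4$.

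\emph{Case $x_k>1/4$.} Here $L_k<3x_k$, so $p_k\ge(1-3\mu)x_k^2\ge\frac58x_k^2$. Also $s_k^2\ge(1-2\mu)x_k^2\ge\frac58x_k^2$. Set $\lambda_k=1-s_k/\sqrt{p_k}$ and $\mb w_k=\lambda_k\mb g_k$, so that $\norm{\mb g_k-\mb w_k}_2=s_k$. On $[1/4,1]$, we have $1+2x_k\le6x_k$ and $(1+2x_k)^2\le9x_k$. Thus \eqref{eq:Delta} gives
\[
|\lambda_k|=\frac{|\Delta_k|}{\sqrt{p_k}(\sqrt{p_k}+s_k)}\le\tfrac{24}{5}\mu L_k\le\tfrac35L_k,\qquad
\norm{\mb w_k}_2^2=\frac{\Delta_k^2}{(\sqrt{p_k}+s_k)^2}\le\tfrac{18}{5}\mu^2x_kL_k^2,
\]
and \eqref{eq:w} holds again.

The map $\mb t\mapsto(\norm{\mb w_k}_2^2/L_k^2)_k$ is continuous. By \eqref{eq:w}, it maps the box into itself, so Brouwer's theorem provides a fixed point $\mb t$. For this $\mb t$, define
\[
\mb o_k=\frac{\mb g_k-\mb w_k}{x_k},\qquad\mb v_k=\frac{\mb w_k}{L_k},\qquad\mb a_i=\mb o_i+\sum_{k\neq i}\mb v_k.
\]
The spaces $\operatorname{span}\{\mb g_k,\mb n_k\}$ are mutually orthogonal, $\norm{\mb v_k}_2^2=t_k$, and $\norm{\mb o_i}_2^2=1-\sum_{k\neq i}t_k$. Hence $\norm{\mb a_i}_2=1$. Furthermore,
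\[
\sum_ix_i\mb a_i=\sum_k(x_k\mb o_k+L_k\mb v_k)=\sum_k\mb g_k.
\]

To bound the coherence, note that \eqref{eq:Delta} and \eqref{eq:w} imply
\[
c_k:=\mb o_k^\herm\mb v_k=\frac{\Delta_k-\norm{\mb w_k}_2^2}{2x_kL_k}\in\Big[-\tfrac32\mu,\ \tfrac12\mu(1+2x_k)\Big].
\]
For $i\neq k$, we have $\mb a_i^\herm\mb a_k=c_i+c_k+\sum_{l\neq i,k}t_l$. This is at least $-3\mu$ and at most $\mu(1+x_i+x_k)+2\mu(1-x_i-x_k)\le3\mu$.

Finally, the first part of \eqref{eq:R} holds with $R_{ii}=1-\lambda_i$ and $R_{ik}=\lambda_kx_i/L_k$ for $k\neq i$. By \eqref{eq:w},
\[
\sum_k|R_{ik}|x_k\le x_i\big(|1-\lambda_i|+\tfrac43L_i\big).
\]
The factor in parentheses is at most $7/3$ if $x_i\le1/4$. Otherwise, it is at most $1+(\frac35+\frac43)\frac34<\frac52$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Phases can be absorbed into the columns. Zero entries do not affect the cut condition and can be assigned new columns that are orthogonal to all others. We may therefore assume that $\vx$ and $\vz$ have positive entries.

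Let $\pi_{ij}$ be given by Lemma~\ref{lem:transport}, let $\mb d_{ij}$ be $N_aN_b$ real orthonormal vectors, and define
\[
\mb g_i=\sum_j\sqrt{\pi_{ij}}\,\mb d_{ij},\qquad\mb h_j=\sum_i\sqrt{\pi_{ij}}\,\mb d_{ij}.
\]
The $\mb g_i$ are mutually orthogonal, and so are the $\mb h_j$. Their squared norms are the sums in \eqref{eq:transport}. Moreover, $\sum_i\mb g_i=\sum_j\mb h_j$ and $\mb g_i^\herm\mb h_j=\pi_{ij}$.

If $\mu_a=\mu_b=0$, then $\mb a_i=\mb g_i/x_i$ and $\mb b_j=\mb h_j/z_j$ form two orthonormal systems with $\mb A\vx=\mb B\vz$ and $0\le\mb a_i^\herm\mb b_j\le\mu_m$.

In general, apply Lemma~\ref{lem:correct} to $(\vx,\mu_a,\mb g_i)$ and to $(\vz,\mu_b,\mb h_j)$. Choose the two families of auxiliary vectors orthogonal to each other and to all $\mb d_{ij}$. We obtain dictionaries with $\mb A\vx=\mb B\vz$ and coherences at most $3\mu_a$ and $3\mu_b$. If $R_{ik}$ and $R'_{jl}$ are the two sets of coefficients in \eqref{eq:R}, then
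\[
x_iz_j|\mb a_i^\herm\mb b_j|=\Big|\sum_{k,l}R_{ik}R'_{jl}\pi_{kl}\Big|
\le\mu_m\sum_k|R_{ik}|x_k\sum_l|R'_{jl}|z_l\le\tfrac{25}{4}\mu_mx_iz_j.
\]
Restricting to the span of all columns gives $M\le N_a+N_b$.

\subsection{Proof of Corollary~\ref{cor:lowdim}}\label{app:lowdim}

Assume that $\vx$ and $\vz$ are non-negative, and take the real dictionaries constructed above. Let $\boldsymbol\varphi_i$ be the columns of $[\mb A,-\mb B]$, and let $\mb y$ be the concatenation of $\vx$ and $\vz$. Then $\sum_iy_i\boldsymbol\varphi_i=\mb 0$. Distinct columns have inner products of magnitude at most $1/2$, so $y_i\le\frac12\sum_{k\neq i}y_k$ for all $i$.

Put $\eta=\mu_0/4$. By the Johnson--Lindenstrauss lemma, there is a linear map $\mb T$ into dimension $O(\eta^{-2}\log(N_a+N_b))$ that changes each inner product $\boldsymbol\varphi_i^\herm\boldsymbol\varphi_k$, including those with $i=k$, by at most $\eta$. The vectors $\sqrt{1-2\eta}\,\mb T\boldsymbol\varphi_i$ have squared norms $1-c_i^2$ with $\sqrt\eta\le c_i\le\sqrt{3\eta}$.

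As $\sqrt3<2$, none of the lengths $c_iy_i$ exceeds the sum of the others. They are therefore the side lengths of a closed planar polygon, i.e., $\sum_ic_iy_i\omega_i=0$ for some complex $\omega_i$ of modulus one. Append $c_i\omega_i$ to the $i$th vector as a new coordinate. The resulting vectors have unit norm and satisfy the same linear relation. The magnitude of each inner product has increased by at most $\eta+3\eta=\mu_0$.

\section{Proofs for Orthonormal Bases}

\subsection{Proof of \eqref{eq:sdp} and Corollary~\ref{cor:factor2}}\label{app:factor2}

Two orthonormal systems with $\mb A\vx=\mb B\vz$ give the contraction $\mb C=\mb B^\herm\mb A$, which maps $\vx$ to $\vz$. Conversely, given such a contraction, set
\[
\mb A=\begin{bmatrix}\mb C\\(\mb I-\mb C^\herm\mb C)^{1/2}\end{bmatrix},\qquad
\mb B=\begin{bmatrix}\mb I\\\mb 0\end{bmatrix}.
\]
Both matrices have orthonormal columns, and $\mb B^\herm\mb A=\mb C$. Since $\norm{\mb C\vx}_2=\norm{\vx}_2$, the lower block of $\mb A\vx$ vanishes, so $\mb A\vx=\mb B\vz$. This proves \eqref{eq:sdp}.

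The two bounds follow from Theorems~\ref{thm:necessary} and~\ref{thm:converse}. If all entries of $\vx$ are equal and all entries of $\vz$ are equal, then $\nu=(N_aN_b)^{-1/2}$, and \eqref{eq:studer} shows that $\mu_\infty=\nu$.

For the lower bound, fix $0<\alpha<\pi/4$ and take $\vx=\vz=\mb s(\cos^2\alpha)$ from \eqref{eq:spike}. The contraction
\[
\mb C=\cos(2\alpha)\,(\mb e\mb e^\herm-\mb f\mb f^\herm)+\sin(2\alpha)\,(\mb e\mb f^\herm+\mb f\mb e^\herm)
\]
fixes $\vx$, and $\norm{\mb C}_{\max}=\cos(2\alpha)$ for large $M$. The choice $\cS=\cT=\{1\}$ gives $\nu\ge\cos(2\alpha)/\cos^2\alpha$. Hence $\mu_\infty/\nu\le\cos^2\alpha$, which tends to $1/2$ as $\alpha\to\pi/4$.

\subsection{A Partition into Nearly Flat Blocks}

\begin{lem}[Block Partition]\label{lem:blocks}
For every $0<\varepsilon\le1$, there is a constant $\Lambda$ with the following property. The support of every non-zero, non-negative $\vx\in\RR^M$ can be partitioned into $r\le\Lambda\log(2M)$ ordered blocks such that the normalized restrictions $\mb u_1,\dots,\mb u_r\in\RR^M$ of $\vx$ to the blocks, with $\norm{\mb u_k}_2=1$, satisfy
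\begin{align}\label{eq:blocks}
\norm{\mb u_k}_\infty\norm{\mb u_k}_1\le1+\varepsilon,\qquad
\norm{\mb u_k}_\infty\sum_{l\le k}\norm{\mb u_l}_1\le\Lambda.
\end{align}
\end{lem}

\begin{proof}
Assume $\norm{\vx}_\infty=1$, and put $\theta=(1+\varepsilon)^{1/3}$. For an integer $t\ge0$, level $t$ consists of the $m_t$ indices with $\theta^{-t-1}<x_i\le\theta^{-t}$. Call $t$ a \emph{leader} if $m_t\theta^{-t/2}>m_s\theta^{-s/2}$ for all $s<t$; level $0$ is a leader. A \emph{group} consists of a leader and all subsequent levels before the next leader.

Let $n_1,n_2,\dots$ be the sizes of the successive leaders. Then $n_{g+1}\ge\sqrt\theta\,n_g$, so there are at most $1+2\log M/\log\theta$ groups. If $t$ is the leader of group $g$, then every level $t+j$ of this group satisfies $m_{t+j}\le n_g\theta^{j/2}$.

Choose an integer $J\ge1$ with $\sum_{j>J}\theta^{-j/2}\le(\theta-1)/2$, and put $\beta=(\theta-1)/(2J)$. Within group $g$, make each level $t+j$ with $1\le j\le J$ and $m_{t+j}\ge\beta n_g$ a block of its own. Merge all other levels of the group with the leader into one block. The entries merged with the leader sum to at most
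\[
\Big(J\beta+\sum_{j>J}\theta^{-j/2}\Big)n_g\theta^{-t}\le(\theta-1)n_g\theta^{-t}.
\]

Each block of group $g$ thus has a top level consisting of $m$ entries in an interval $(h/\theta,h]$, where $\beta n_g\le m\le\theta^{J/2}n_g$. On this block, $\vx$ has $\ell_\infty$-norm at most $h$, $\ell_2$-norm at least $h\sqrt m/\theta$, and $\ell_1$-norm at most $\theta mh$. The normalized restriction therefore satisfies
\[
\norm{\mb u}_\infty\le\theta/\sqrt m,\qquad\norm{\mb u}_1\le\theta^2\sqrt m,
\]
which gives the first bound in \eqref{eq:blocks}.

Order the blocks by group. Each group has at most $J+1$ blocks, which gives the bound on $r$. For a block $k$ in group $g$, the geometric growth of the $n_g$ yields
\[
\norm{\mb u_k}_\infty\sum_{l\le k}\norm{\mb u_l}_1
\le\frac{\theta}{\sqrt{\beta n_g}}\,(J+1)\,\theta^{2+J/4}\,\frac{\sqrt{n_g}}{1-\theta^{-1/4}}.
\]
The RHS depends only on $\varepsilon$.
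\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Once \eqref{eq:fixed} is proved, \eqref{eq:fixed2} follows from Corollary~\ref{cor:factor2} and $\mu_M\ge\max\{\mu_\infty,M^{-1/2}\}$.

Multiplying by diagonal unitary matrices, we may assume that $\vx$ and $\vz$ are non-negative. Since $\mu_M\le1$, we may also assume that $M$ exceeds a constant depending on $\varepsilon$. We will modify a Fourier matrix on a subspace of logarithmic dimension, and we repeatedly use
\begin{align}\label{eq:maxnorm}
\norm{\mb X^\herm\mb Y\mb Z}_{\max}\le\norm{\mb X}_{1\to1}\norm{\mb Y}_{\max}\norm{\mb Z}_{1\to1}.
\end{align}

\subsubsection{Compression}
Let the columns of $\mb P\in\RR^{M\times r}$ and $\mb Q\in\RR^{M\times r'}$ be the vectors that Lemma~\ref{lem:blocks} provides for $\vx$ and $\vz$. Both matrices have orthonormal columns, and their ranges contain $\vx$ and $\vz$, respectively.

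If $\mb D$ is upper triangular and $i$ belongs to block $k$, then the $i$th column of $\mb P\mb D\mb P^\herm$ is $(\mb u_k)_i\sum_{l\le k}D_{lk}\mb u_l$. Columns outside the support of $\vx$ vanish. Hence \eqref{eq:blocks} gives
\begin{align}\label{eq:l1}
\norm{\mb P\mb P^\herm}_{1\to1}\le1+\varepsilon,\qquad\norm{\mb P\mb D\mb P^\herm}_{1\to1}\le\Lambda
\end{align}
for every upper triangular contraction $\mb D$. The same holds for $\mb Q$.

Let $\mb C$ attain the minimum in \eqref{eq:sdp}, and put $\mb G=\mb Q^\herm\mb C\mb P$. Then $\mb G$ is a contraction, and $\mb Q\mb G\mb P^\herm\vx=\vz$.

\subsubsection{A Flat Unitary Matrix}
Let $\mb F$ be the unitary discrete Fourier matrix with its rows and columns multiplied by independent random signs. Then $\norm{\mb F}_{\max}=M^{-1/2}$. Put $\mb E=\mb Q^\herm\mb F\mb P$.

Each entry of $\mb F\mb P$ and $\mb F^\herm\mb Q$ is a randomly signed sum whose coefficients have $\ell_2$-norm $M^{-1/2}$. By Hoeffding's inequality, applied to the real and imaginary parts, its magnitude exceeds $4\sqrt{\log M/M}$ with probability at most $4M^{-4}$. There are at most $2M^2$ such entries. Each entry of $\mb E$ has second moment $1/M$, so Markov's inequality shows that $\norm{\mb E}_2^2>4rr'/M$ has probability at most $1/4$.

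Since $r,r'\le\Lambda\log(2M)$, for large $M$ we can fix the signs so that
\begin{align}\label{eq:flat}
\norm{\mb E}_2\le\rho\quad\text{and all rows of $\mb F\mb P$ and $\mb F^\herm\mb Q$ have $\ell_2$-norm at most $\rho$},
\end{align}
where $\rho=M^{-1/4}\le1/2$.

\subsubsection{Construction}
For an $r'\times r$ contraction $\mb X$, the Halmos dilation
\[
\mb H(\mb X)=\begin{bmatrix}\mb X&(\mb I-\mb X\mb X^\herm)^{1/2}\\(\mb I-\mb X^\herm\mb X)^{1/2}&-\mb X^\herm\end{bmatrix}
\]
is unitary. Put $\mb S_1=(\mb I-\mb E^\herm\mb E)^{1/2}$ and $\mb S_2=(\mb I-\mb E\mb E^\herm)^{1/2}$, and define
\[
\mb Q_1=(\mb F\mb P-\mb Q\mb E)\mb S_1^{-1},\qquad
\mb P_1=(\mb F^\herm\mb Q-\mb P\mb E^\herm)\mb S_2^{-1}.
\]
Direct multiplication shows that $\widehat{\mb P}=[\mb P,\mb P_1]$ and $\widehat{\mb Q}=[\mb Q,\mb Q_1]$ have orthonormal columns. Using $\mb S_1\mb E^\herm=\mb E^\herm\mb S_2$, we get $\mb F\mb P=\mb Q\mb E+\mb Q_1\mb S_1$ and $\mb F\mb P_1=\mb Q\mb S_2-\mb Q_1\mb E^\herm$. That is,
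\begin{align}\label{eq:FH}
\mb F\widehat{\mb P}=\widehat{\mb Q}\,\mb H(\mb E).
\end{align}

Take QR factorizations $(\mb I-\mb G^\herm\mb G)^{1/2}=\mb W_1\mb D_1$ and $(\mb I-\mb G\mb G^\herm)^{1/2}=\mb W_2\mb D_2$. Here $\mb W_1,\mb W_2$ are unitary and $\mb D_1,\mb D_2$ are upper triangular contractions. The matrix
\[
\widetilde{\mb H}=\begin{bmatrix}\mb I&\mb 0\\\mb 0&\mb W_1^\herm\end{bmatrix}\mb H(\mb G)\begin{bmatrix}\mb I&\mb 0\\\mb 0&\mb W_2\end{bmatrix}
=\begin{bmatrix}\mb G&\mb D_2^\herm\\\mb D_1&\mb Z\end{bmatrix},\qquad\mb Z=-\mb W_1^\herm\mb G^\herm\mb W_2,
\]
is unitary. Define
\begin{align}
\mb U=\mb F+\widehat{\mb Q}\big(\widetilde{\mb H}-\mb H(\mb E)\big)\widehat{\mb P}^\herm.
\end{align}
By \eqref{eq:FH}, $\mb U\widehat{\mb P}=\widehat{\mb Q}\widetilde{\mb H}$. On the orthogonal complement of the range of $\widehat{\mb P}$, the matrix $\mb U$ agrees with $\mb F$, which maps this complement onto that of the range of $\widehat{\mb Q}$. Hence $\mb U$ is unitary.

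Moreover, $\mb U\vx=\vz+\mb Q_1\mb D_1\mb P^\herm\vx$. The two summands are orthogonal and $\norm{\mb U\vx}_2=\norm{\vz}_2$, so $\mb U\vx=\vz$.

\subsubsection{Size of the Entries}
We have
\[
\mb U-\mb F=\mb Q(\mb G-\mb E)\mb P^\herm+\mb Q_1(\mb D_1-\mb S_1)\mb P^\herm+\mb Q(\mb D_2-\mb S_2)^\herm\mb P_1^\herm+\mb Q_1(\mb Z+\mb E^\herm)\mb P_1^\herm.
\]
The first term equals $\mb Q\mb Q^\herm(\mb C-\mb F)\mb P\mb P^\herm$. By \eqref{eq:maxnorm} and \eqref{eq:l1}, its entries have magnitude at most $(1+\varepsilon)^2(\mu_\infty+M^{-1/2})$.

Since $\mb Q_1\mb S_1=(\mb I-\mb Q\mb Q^\herm)\mb F\mb P$, the second term equals
\[
(\mb I-\mb Q\mb Q^\herm)\,\mb F\,\mb P(\mb D_1-\mb I)\mb P^\herm+\mb Q_1(\mb I-\mb S_1)\mb D_1\mb P^\herm.
\]
By \eqref{eq:maxnorm} and \eqref{eq:l1}, the first summand has entries of magnitude at most $3(\Lambda+2)M^{-1/2}$. The second summand has spectral norm at most $\norm{\mb I-\mb S_1}_2\le\rho^2=M^{-1/2}$. The same estimates apply to the adjoint of the third term, with $\mb P$ and $\mb Q$ exchanged and $\mb F^\herm$ in place of $\mb F$.

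For the fourth term, the rows of $\mb P$ and $\mb Q$ have norm at most one. So \eqref{eq:flat} shows that the rows of $\mb P_1$ and $\mb Q_1$ have norm at most $2\rho/\sqrt{1-\rho^2}\le3\rho$. As $\norm{\mb Z+\mb E^\herm}_2\le2$, this term has entries of magnitude at most $18M^{-1/2}$.

Altogether, $\norm{\mb U}_{\max}\le(1+\varepsilon)^2\mu_\infty+(6\Lambda+37)M^{-1/2}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves \eqref{eq:fixed}.

\section{Proofs of the Limits of Earlier Relations}

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}

The contraction $\mb e\mb f^\herm+\mb f\mb e^\herm$ maps $\mb s(a)$ to $\mb s(1-a)$ and has entries of magnitude at most $(M-1)^{-1/2}$. By \eqref{eq:sdp} and Theorem~\ref{thm:fixed}, there is an absolute constant $K_0\ge1$ such that $\mu_M(\mb s(a),\mb s(1-a))\le K_0M^{-1/2}$ for all $a$.

Let $J=\lceil\log M\rceil$, and write $\phi_j=\phi(\mb s(j/J))$ and $\psi_j=\psi(\mb s(j/J))$. The hypothesis gives $\phi_j\psi_{J-j}\ge M/K_0^2$. Taking $\mb A=\mb B=\mb I$ also gives $\phi_J\psi_J\ge1$. Therefore
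\[
\prod_{j=1}^J\phi_j\psi_{J+1-j}=\phi_J\psi_J\prod_{j=1}^{J-1}\phi_j\psi_{J-j}\ge\Big(\frac{M}{K_0^2}\Big)^{J-1}.
\]
Some $j$ thus satisfies $\phi_j\psi_{J+1-j}\ge(M/K_0^2)^{1-1/J}\ge M/(eK_0^2)$.

Let $\vx=\mb s(j/J)$ and $\vz=\mb s((J+1-j)/J)$. Choosing $\cS=\cT=\{1\}$ in \eqref{eq:nu} gives $\nu(\vx,\vz)\ge1/J$, and so $\mu_M(\vx,\vz)\ge1/(2J)$. The claim follows with $K=\sqrt e\,K_0$.

\subsection{Proof of Theorem~\ref{thm:classical}}\label{app:classical}

Write $a=\norm{\vx_\cS}_2^2$ and $b=\norm{\vz_\cT}_2^2$. If $a+b\le1$, the LHS of \eqref{eq:lp} is not positive. Otherwise, it equals
\begin{align}\label{eq:lp2}
\frac{a+b-1}{\sqrt{ab}+\sqrt{(1-a)(1-b)}},
\end{align}
and the denominator lies between $\sqrt{ab}$ and $2\sqrt{ab}$.

\subsubsection{Upper Bound}
Let $\cS$ and $\cT$ attain $\nu>0$ in \eqref{eq:nu} and contain only indices of non-zero entries. Put $\alpha=\norm{\vx_\cS}_1$ and $\beta=\norm{\vz_\cT}_1$, so that $a+b-1=\nu\alpha\beta$.

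For $i\in\cS$, the cut $(\cS\setminus\{i\},\cT)$ satisfies $a-|x_i|^2+b-1\le\nu(\alpha-|x_i|)\beta$. Hence $|x_i|\ge\nu\beta$, and so $|\cS|\le\alpha/(\nu\beta)$. Likewise, $|\cT|\le\beta/(\nu\alpha)$. Thus $\sqrt{|\cS||\cT|}\le1/\nu$.

Since $\alpha\beta\ge\sqrt{ab}$, the quantity \eqref{eq:lp2} is at least $\nu/2$. Now \eqref{eq:lp} gives $\mucl\ge\nu^2/2$. Using \eqref{eq:fixed2} with $\varepsilon=1$ and $\mucl\ge M^{-1/2}$, we obtain
\[
\mu_M\le2\sqrt{2\mucl}+K_1M^{-1/2}\le\big(2\sqrt2\,M^{1/4}+K_1\big)\mucl.
\]

\subsubsection{Lower Bound}
Put $n=\lfloor M^{1/4}\rfloor\ge2$, $c=(1-1/n)/2\in[1/4,1/2)$, and $d=M-n-1\ge M/2$. Let $\vx=\vz$ consist of one entry $\sqrt c$, followed by $n$ entries $1/n$, followed by $d$ entries $\sqrt{c/d}\le n^{-2}$. This signal has unit norm and non-increasing entries.

Taking $\cS=\cT=\{1,\dots,n+1\}$ gives $a+b-1=1/n$ and $\norm{\vx_\cS}_1\le2$. Therefore $\mu_M\ge\nu/2\ge1/(8n)\ge M^{-1/4}/8$. It remains to show that $\mucl\le24M^{-1/2}$.

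For \eqref{eq:lp}, it suffices to consider the sets of the $k$ and $l$ largest entries, with $k\ge l\ge1$ by symmetry. Then $a,b\ge c\ge1/4$, and
\[
a+b-1\le2c-1+\frac1n+\frac{l}{n^2}+\frac{(k+l)c}{d}\le\frac{l}{n^2}+\frac kd.
\]
So \eqref{eq:lp2} is at most $4\sqrt{kl}\,(n^{-2}+\sqrt M/d)\le24\sqrt{kl/M}$.

For \eqref{eq:hy}, let $1<p\le2$ and $\tau=2/p-1=1/p-1/p'$. Draw an index $i$ with probability $x_i^2$. Then $\norm{\vx}_p^p=\EE\,x_i^{-\tau p}$ and $\norm{\vx}_{p'}^{p'}=\EE\,x_i^{\tau p'}$.

Let $Y$ take the values $1$, $n^\tau$, and $n^{2\tau}$ on the three parts of $\vx$. Then $Y\le x_i^{-\tau}$, and $Y$ has the same distribution as $n^{2\tau}/Y$. Also, $Y$ attains its maximum with probability at least $1/4$, so $\max Y\le(4\,\EE Y^p)^{1/p}$. Consequently,
\begin{align*}
\norm{\vx}_{p'}&\le(\EE Y^{-p'})^{1/p'}=n^{-2\tau}(\EE Y^{p'})^{1/p'}
\le n^{-2\tau}(\EE Y^p)^{1/p'}(\max Y)^{1-p/p'}\\
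&\le(4/n^2)^\tau(\EE Y^p)^{1/p}\le(4/n^2)^\tau\norm{\vx}_p.
\end{align*}
The case $p=1$ follows by continuity. Since $4/n^2\le16M^{-1/2}$, all instances of \eqref{eq:lp} and \eqref{eq:hy} hold with $\mu_m=24M^{-1/2}$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{studer} C.~Studer, ``Recovery of signals with low density,'' technical report, arXiv:1507.02821, revised version (first posted July 2015).

\bibitem{ds} D.~L. Donoho and P.~B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, 1989.

\bibitem{eb} M.~Elad and A.~M. Bruckstein, ``A generalized uncertainty principle and sparse representation in pairs of bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{kdb} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei, ``Uncertainty relations and sparse signal recovery for pairs of general signal sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1102.0522.

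\bibitem{lp} H.~J. Landau and H.~O. Pollak, ``Prolate spheroidal wave functions, Fourier analysis and uncertainty---II,'' \emph{Bell Syst. Tech. J.}, vol.~40, 1961.

\bibitem{rb} E.~Riegler and H.~B\"olcskei, ``Uncertainty relations and sparse signal recovery,'' arXiv:1811.03996, 2018.

\bibitem{mu} H.~Maassen and J.~B.~M. Uffink, ``Generalized entropic uncertainty relations,'' \emph{Phys. Rev. Lett.}, vol.~60, 1988.

\bibitem{rt} B.~Ricaud and B.~Torr\'esani, ``Refined support and entropic uncertainty inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013; arXiv:1210.7711.

\bibitem{ww} A.~Wigderson and Y.~Wigderson, ``The uncertainty principle: Variations on a theme,'' \emph{Bull. Amer. Math. Soc.}, vol.~58, 2021; arXiv:2006.11206.

\bibitem{jt} M.~Jodeit, Jr. and A.~Torchinsky, ``Inequalities for Fourier transforms,'' \emph{Studia Math.}, vol.~37, 1971.

\bibitem{cwikel} M.~Cwikel, ``Monotonicity properties of interpolation spaces,'' \emph{Ark. Mat.}, vol.~14, 1976; Part~II, vol.~19, 1981.

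\bibitem{dmitriev} V.~I. Dmitriev, ``On interpolation of operators in $L_p$ spaces,'' \emph{Soviet Math. Dokl.}, vol.~24, 1981.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{jl} W.~B. Johnson and J.~Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.

\bibitem{halmos} P.~R. Halmos, ``Normal dilations and extensions of operators,'' \emph{Summa Brasil. Math.}, vol.~2, 1950.

\end{thebibliography}

\end{document}
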